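# THE COST OF AVOIDING SADDLES IN PSEUDO-TRANSIENT CONTINUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast pseudo-transient continuation can converge to stable steady states if it must also avoid hyperbolic unstable ones, for almost every initial point and step parameter. The vector field is $C^2$ on $R^N$. The time step rule sees iterates, steps, and residuals, subject to worst-case relative errors, but not the Jacobian. If the number of correct digits grows at most linearly with the iteration count, the best possible R-order is one for general flows and two for gradient flows, and Q-superlinear convergence is impossible for both. We give matching upper and lower bounds on the rates. If the number of digits grows faster than linearly, R-quadratic convergence is attainable.

**Key words.** Pseudo-transient continuation, time step control, saddle avoidance, gradient flow, order of convergence

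**AMS subject classifications.** 65H10, 65H20, 65K10, 65L05

## 1. Introduction

In this paper we ask whether two goals of pseudo-transient continuation (Ψtc) can be met at the same time. The method looks for a steady state of

$$u'=-F(u),\qquad u(0)=u_0, \tag{1.1}$$

by iterating the maps

$$\Phi_\delta(u)=u-(\delta^{-1}I+F'(u))^{-1}F(u). \tag{1.2}$$

Small time steps $\delta$ are supposed to steer the iteration away from unstable steady states. Large ones are supposed to give it the speed of Newton's method.

The convergence theorems in [3, 6, 7] assume that the solution of (1.1) tends to a stable steady state, and then take the first time step small enough for that trajectory. They do not say what happens when the first step is fixed and $u_0$ varies. There is reason for concern. The SER-A rule makes $\delta$ proportional to $1/\|F(u)\|$, and this is locally quadratically convergent at every steady state with a nonsingular Jacobian, stable or not.

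Kelley, Liao, Qi, Chu, Reese, and Winton [7] compare SER-A with two other rules, SER-B and TTE, and allow steps to be rejected. None of the three rules examines the Jacobian, and the theory in [7] does not require $\delta^{-1}I+F'$ to be kept positive definite. Our question is this: *how fast can a rule of this kind converge if it avoids unstable steady states from almost every initial point, as the flow does?*

Implicit integrators have long been known to suppress growing modes [9], and error controls have been designed to reproduce the dynamics near equilibria [5]. In optimization, saddle avoidance from almost every point is known for first-order methods [8], for a line search whose step size eventually stabilizes [10], and for prescribed step sequences, including those of the proximal point method [11]. Newton-like methods deal with saddles by using the spectrum of the Hessian [4, 12, 13] or by adding random vectors [1]. The method in [1] converges quadratically, and that paper also proves a lower bound, in terms of the dimension, for deterministic escape. We know of no earlier bound on the order of convergence imposed by saddle avoidance. Nor do we know of a rule that is proved to achieve both avoidance and superlinear convergence from residual and step norms alone.

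We state the results in the rest of this section. In § 2 we prove the lower bounds, and in § 3 we construct rules that match them. In § 4 we show that the limit on precision in the lower bounds is needed.

### 1.1. Time Step Rules

Throughout, $F:R^N\to R^N$ is $C^2$. A *gradient flow* has $F=\nabla f$. A steady state $u^*$ is *hyperbolic* if $F'(u^*)$ has no eigenvalue on the imaginary axis. It is then a *sink* if all eigenvalues have positive real part, and a *saddle* otherwise. Sources count as saddles.

Fix tolerances $0\le\eta_n\le1/4$. A *reading* of a quantity $z$ at step $n$ is any $\tilde z$ with $\|\tilde z-z\|\le\eta_n\|z\|$, in the Euclidean norm.

A *rule* receives $N$, a parameter $h>0$, and readings of $u_0$ and $F(u_0)$. For the rules in [7], $h$ is the first time step. At step $n\ge0$ the rule

1. chooses $\delta_n>0$;
2. receives readings of $v=\Phi_{\delta_n}(u_n)$, $F(v)$, and $v-u_n$;
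3. accepts the step ($u_{n+1}=v$) or rejects it ($u_{n+1}=u_n$).

A rule for gradient flows also receives readings of $f(u_0)$, $f(v)$, and $f(v)-f(u_n)$. A step with a singular matrix is rejected. The decisions may be arbitrary Borel functions of everything received so far. A *run* is the sequence produced by some admissible choice of readings. Thus $n$ counts linear solves.

A rule is **safe** on a class of flows if, for each $F$ in the class and almost every $h$, the set of $u_0$ from which some run converges to a saddle has measure zero.

A rule has **rate** $\varphi$ on the class if the following holds. Whenever the solution of (1.1) tends to a sink $u^*$ and $h$ is sufficiently small, every run converges to $u^*$, and

$$\|u_n-u^*\|\le\exp\big(-c\,2^{\varphi(n)}\big)\quad\text{for large }n, \tag{1.3}$$

where $c>0$ may depend on the run. Rate $n$ is R-quadratic convergence, and rate $n\log_2q$ gives R-order at least $q$. A rule is *Q-superlinear* if the same holds with Q-superlinear convergence in place of (1.3).

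### 1.2. Main Results

ASSUMPTION 1.1. *There are $c>0$ and $0<\gamma\le1$ such that $\eta_n\ge c\gamma^n$ for all $n$.*

This covers any fixed precision. It also allows the number of digits to grow linearly with $n$.

THEOREM 1.1. *Let Assumption 1.1 hold, and let $\omega(n)\ge1$ be nondecreasing.*

1. *On the class of all flows, there is a safe rule with rate $n/\omega(n)$ if and only if $\omega(n)\to\infty$.*
2. *On the class of gradient flows, there is a safe rule with rate*
$$n-\omega(n)\,\frac{n}{\log\log n}$$
*if and only if $\omega(n)\to\infty$.*
3. *On neither class is there a safe Q-superlinear rule.*

So general flows permit R-superlinear convergence, but no R-order above one. Gradient flows permit R-order two, but not R-quadratic convergence. The rules that attain these rates need the norms of residuals and steps only to within a constant factor.

THEOREM 1.2. *If $\eta_n^{1/n}\to0$, in particular if the readings are exact, then there is a safe rule with rate $n$ on the class of all flows.*

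## 2. Lower Bounds

### 2.1. A Hidden Mode

Consider

$$F_\lambda(x,y)=(x+x^2,\ \lambda y).$$

For real $\lambda$ and $y\in R$ this is the gradient of $x^2/2+x^3/3+\lambda y^2/2$. For complex $\lambda$ we take $y\in\mathbb C\simeq R^2$. The origin is a saddle if $\operatorname{Re}\lambda<0$. We compare $F_\lambda$ with $F_1$ in the same dimension, for which the origin is a sink.

Fix a rule, $h$, and $0<x_0\le1/2$. The *reference run* is the run for $F_1$ from $(x_0,0)$ with exact readings. It stays on the $x$-axis, and its trial points satisfy

$$x_+=\frac{x(1+\delta x)}{1+\delta(1+2x)},\qquad \max\Big(\frac{x^2}2,\ \frac{x}{1+2\delta}\Big)\le x_+<x. \tag{2.1}$$

Let $\Lambda_n$ be the number of accepted steps $j<n$ with $\delta_j\ge1$. By (2.1), each such step at most doubles $\log(2/x)$, and any other step adds at most $\log3$ to it. Hence

$$\log_2\log(2/x_n)\le\Lambda_n+O(\log n). \tag{2.2}$$

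Using the steps of the reference run, define

$$m(\delta)=\frac{1+2\delta}{|1+\delta\lambda|},\qquad \theta_n=m(\delta_n)\prod_{j<n,\ j\text{ accepted}}m(\delta_j).$$

LEMMA 2.1. *Let Assumption 1.1 hold. Suppose that $x_n\to0$, that $1+\delta_n\lambda\ne0$ for all $n$, and that $\theta_n=O(\gamma^n)$. Then for all sufficiently small $|y_0|$ some run for $F_\lambda$ from $(x_0,y_0)$ converges to the origin.*

*Proof.* Apply the time steps and decisions of the reference run to $F_\lambda$. The $x$-components are unchanged, and $y_+=y/(1+\delta\lambda)$. The step $s=(s_x,s_y)$ has $|s_x|\ge\delta x/(1+2\delta)$ and $|s_y|=\delta|\lambda y_+|$. At step $n$, therefore,

$$\frac{|y_+|}{x_+}\le\theta_n\frac{|y_0|}{x_0},\qquad \frac{|s_y|}{|s_x|}\le|\lambda|\,\theta_n\frac{|y_0|}{x_0}.$$

For small $y_0$ we have $|y|\le x$ throughout, so the iterates tend to zero.

In the gradient case, the $y$-part of the change in $f$ is at most $|\lambda s_y|(|y|+|y_+|)/2$ in modulus, and the $x$-part is at least $|s_x|(x+x_+)/2$. So in every quantity read at step $n$, the $y$-part is at most $(1+|\lambda|)^2\theta_n|y_0|/x_0$ times the $x$-part. For small $y_0$ this factor is below $\eta_n/2$ for all $n$, and the $y$-parts of the initial data are also within tolerance.

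The exact data of the reference run are then admissible readings for $F_\lambda$. Given those readings, the rule makes the decisions we applied. □

Suppose now that the rule has rate $\varphi$, or is Q-superlinear. Let $E$ be the Borel set of pairs $(x_0,h)$ whose reference run converges in that way. For each $x_0$ it contains all small $h$, so it has positive measure. By Fubini's theorem, the rule is not safe if a single $\lambda$ with $\operatorname{Re}\lambda<0$ satisfies the hypotheses of Lemma 2.1 for almost every pair in $E$.

### 2.2. General Flows

We prove the necessity in Part 1 of Theorem 1.1. Let $\lambda=-1+iL$ with $L\ge5$. For every $\delta>0$,

$$m(\delta)^{-2}=1+\frac{(L^2-3)\delta^2-6\delta}{(1+2\delta)^2}\ge1-\frac9{L^2-3},$$

and so $\log m(\delta)\le9/L^2$. For $\delta\ge1$ we have $m(\delta)\le3/L$. Thus

$$\log\theta_n\le9(n+1)/L^2-\Lambda_n\log(L/3). \tag{2.3}$$

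If $\omega\le K$, then (2.2) gives $\Lambda_n\ge n/K-O(\log n)$ on $E$. Choose $L$ with $K^{-1}\log(L/3)>1+\log(1/\gamma)$. Then Lemma 2.1 applies on all of $E$. □

### 2.3. Gradient Flows

We prove Part 3 and the necessity in Part 2. In both cases there is a $K$ such that, for each pair in $E$,

$$n-\Lambda_n\le Kn/\log\log n\quad\text{for large }n. \tag{2.4}$$

For bounded $\omega$ this follows from (2.2). For a Q-superlinear rule, (2.1) shows that $n-\Lambda_n$ is bounded.

Now $\lambda$ must be real, and a step with $\delta$ near $-1/\lambda$ amplifies the hidden mode strongly. We show that (2.4) leaves too few such steps. Let $\lambda=-Lt$, with $t\in[1,2]$ and

$$\log\frac{L-1}3>16K+\log(1/\gamma).$$

For $\delta\ge1$ we have $m(\delta)\le3/(L-1)$. For $\delta<1$, treating $L\delta\le1/4$ and $L\delta>1/4$ separately gives

$$m(\delta)\le12\,\psi_\delta(t),\qquad \psi_\delta(t)=\max\big(1,\ |t-1/(L\delta)|^{-1}\big).$$

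Note that $\int_1^2\psi_\delta^{1/2}\,dt\le2\sqrt2<3$.

Fix a pair in $E$. Let $\Pi_k(t)$ be the product of $\psi_{\delta_j}(t)$ over all $j<2^k$ with $\delta_j<1$. For large $k$ it has at most $p_k=2K2^k/\log k$ factors, by (2.4). Hölder's inequality gives

$$\int_1^2\Pi_k^{1/(2p_k)}\,dt\le3.$$

Hence the set where $\Pi_k>k^{4p_k}$ has measure at most $3/k^2$. By the Borel–Cantelli lemma, for almost every $t$ we have $\log\Pi_k(t)\le8K2^k$ for all large $k$. For such $t$ and $2^{k-1}\le n<2^k$,

$$\log\theta_n\le p_k\log12+16Kn-\Lambda_n\log\frac{L-1}3=\Big(16K-\log\frac{L-1}3+o(1)\Big)n.$$

So $\theta_n=O(\gamma^n)$. Only countably many $t$ make some $1+\delta_n\lambda$ vanish.

Thus for each pair in $E$, Lemma 2.1 applies for almost every $t$. Its hypotheses are Borel in $(x_0,h,t)$, so there is a $t$ for which it applies to almost every pair. □

## 3. Safe Ψtc

### 3.1. The Algorithm

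Let $\rho$ be the norm of the reading of $F$ at the current iterate $u$, rounded on a logarithmic scale to the nearest power of two. Then

$$\|F(u)\|/2\le\rho\le2\|F(u)\|.$$

If $\rho=0$, the iteration stays where it is.

A *schedule* consists of positive integers $w_k,a_k,b_k$ and positive rationals $q_k$. Put $\tau_k=h/w_k$ and $\sigma_k=hq_k$. The iteration proceeds in stages $k=1,2,\dots$, each with three phases.

1. **Acceleration.** Make $a_k$ steps, with $\delta=\tau_k/\rho$ if $\rho\le\tau_k^2$ (a *long* step) and $\delta=\tau_k$ otherwise.
2. **Amplification.** Make $b_k$ steps, with $\delta=\sigma_k$ if $\rho\le\tau_k^2$ and $\delta=\tau_k$ otherwise.
3. **Test.** Let $\hat\rho$ be the current value of $\rho$. Make steps with $\delta=\tau_k$ until $\rho\le\hat\rho/w_k$.

A step with $\delta=\tau_k$ is *short*, and is accepted whenever it is defined. Any other step is accepted if and only if its reading has norm at most $\tau_k$.

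The long steps are SER-A steps. Amplification brings out any unstable mode that they have hidden, and the test cannot be passed near a saddle once that mode dominates. Large and small steps are also alternated in [2], there to stabilize an explicit method.

**Schedule I (general flows).** Let $w_1=2$, $w_k\le w_{k+1}\le w_k+1$, and $w_k\to\infty$. Set

$$a_1=8,\qquad b_k=a_{k+1}=w_k^2a_k,\qquad q_k=1/w_k.$$

Here all amplification steps are short.

**Schedule II (gradient flows).** Let $0<\nu_k\le\log(k+1)$ and $\nu_k\to\infty$. Set

$$w_k=2^k,\qquad a_k=2^{k^2+2},\qquad b_k=\Big\lceil\frac{\nu_ka_k}{\log(k+1)}\Big\rceil,$$

$$q_k=(k+1-4^j)2^{-j}\quad\text{for }4^j\le k<4^{j+1}.$$

Here amplification is shifted inverse iteration, with a shift that sweeps the negative axis.

For both schedules, $w_{k+1}\le2w_k$, $a_k\tau_k\ge h$, and $a_k/(w_k\log w_k)\to\infty$.

### 3.2. Local Estimates

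Let $u^*=0$ be hyperbolic, and let $A=F'(0)$. Write $u=(x,y)$ in the splitting $R^N=E_s\oplus E_u$ into the stable and unstable subspaces of (1.1). Choose inner products on these subspaces, and $\beta>0$, such that

$$\langle Ax,x\rangle\ge3\beta|x|^2,\qquad \langle Ay,y\rangle\le-3\beta|y|^2.$$

For gradient flows we use the Euclidean ones. Put

$$|u|=\max(|x|,|y|),\qquad \mathcal C=\{u:\ |y|\ge|x|\},$$

$$R_\delta=(I+\delta A)^{-1},\qquad \kappa_\delta=(1+\delta)|R_\delta|.$$

Constants $c,C$ may depend on $F$ and $u^*$. From Lemma 3.2 on they may also depend on $h$, unless we say otherwise. They never depend on the stage or the run.

Differentiating (1.2) gives, with $s=\Phi_\delta(u)-u$,

$$\Phi_\delta'(u)=(I+\delta F'(u))^{-1}\big(I-\delta F''(u)[s,\cdot]\big). \tag{3.1}$$

LEMMA 3.1. *If $\kappa_\delta(1+\delta)r\le c$ and $|u|,|v|\le r$, then $\Phi_\delta$ is defined at $u$ and $v$, $|\Phi_\delta(u)-u|\le C\kappa_\delta|u|$, and*

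$$\Phi_\delta(u)-\Phi_\delta(v)=R_\delta(u-v+\zeta),\qquad|\zeta|\le C\kappa_\delta\,\delta r\,|u-v|. \tag{3.2}$$

*Proof.* Since $|I+\delta A|\le C(1+\delta)$, the numbers $\kappa_\delta$ are bounded away from zero. Let $G=\delta(F'(u)-A)R_\delta$. Then $|G|\le C\kappa_\delta\delta r\le1/2$ and

$$(I+\delta F'(u))^{-1}=R_\delta(I+G)^{-1}.$$

This gives the bound on $s$. By (3.1), $R_\delta^{-1}\Phi_\delta'(u)=I+O(\kappa_\delta\delta r)$. Integrate along the segment from $v$ to $u$. □

Fix a small ball $B=\{|u|\le r_0\}$. For small $\tau$ we have $|R_\tau x|\le(1-2\beta\tau)|x|$ and $|R_\tau y|\ge(1+2\beta\tau)|y|$. Also, (3.2) holds on $B$ with $|R_\tau\zeta|\le\beta\tau|u-v|/2$. So for $u,v\in B$, the differences $d=u-v$ and $d_+=\Phi_\tau(u)-\Phi_\tau(v)$ satisfy

$$\begin{aligned} d\in\mathcal C&\ \Longrightarrow\ d_+\in\mathcal C\text{ and }|d_+|\ge e^{\beta\tau}|d|,\\ d_+\notin\mathcal C&\ \Longrightarrow\ d\notin\mathcal C\text{ and }|d_+|\le e^{-\beta\tau}|d|.\end{aligned} \tag{3.3}$$

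Taking $v=0$, we see that iterates $z_0,\dots,z_m\in B$ linked by short steps obey

$$|z_i|\le\max\big(e^{-\beta\tau i}|z_0|,\ e^{-\beta\tau(m-i)}|z_m|\big). \tag{3.4}$$

LEMMA 3.2. *For sufficiently large $k$, the following hold in any completed stage $k$ whose iterates lie in $B\setminus\{0\}$.*

1. *Every long step is accepted and satisfies*
$$|u_+|\le C_0|u|^2/\tau_k. \tag{3.5}$$
*After one long step, all remaining acceleration steps are long. In the second half of the acceleration phase,*
$$|u|\le\exp(-2^{a_k/4}). \tag{3.6}$$
2. *The test begins outside $\mathcal C$ and takes at most $Cw_k\log w_k$ steps.*

*Proof.* A long step has $\delta\ge1/\tau_k$, so $\kappa_\delta\le C$, and it has $\delta|u|\le C\tau_k$. By Lemma 3.1 its length is $O(\tau_k^2)$, so it is accepted, and $|u_+|\le C|u|/\delta$. This is (3.5), and we may take $C_0\ge1$. In particular $|u_+|\le C\tau_k|u|$, so the next acceleration step is long too.

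If the first $a_k/4$ steps were short, (3.4) would give $|u|\le r_0e^{-\beta\tau_ka_k/8}$ at their midpoint. Then $\rho\le\tau_k^2$ there, a contradiction. At the first long step $C_0|u|/\tau_k\le1/e$, and each long step replaces this quantity by at most its square. This proves (3.6).

Let $z_0,\dots,z_m$ be the iterates of the test. If $z_0\in\mathcal C$, their norms increase by (3.3). Then $\rho\ge c\hat\rho>\hat\rho/w_k$ throughout, and the test could not have ended. Next let $i=\lfloor m/2\rfloor$. The test did not end at $z_i$, and $|z_m|\le C|z_0|$. So (3.4) gives $c/w_k\le Ce^{-\beta\tau_ki}$, which bounds $m$. □

A run that converges to a steady state without reaching it completes every stage, because $\rho\to0$.

### 3.3. Convergence to Sinks

THEOREM 3.3. *Let $\omega$ be nondecreasing and unbounded. If $w_k$ grows slowly enough, Schedule I has rate $n/\omega(n)$. If $\nu_k$ grows slowly enough, Schedule II has rate $n-\omega(n)n/\log\log n$. Moreover, the corresponding bound (1.3) holds for every run that converges to a sink, whatever the value of $h$.*

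*Proof.* Let the sink be $0$. We have

$$\Phi_\delta(u)=(I+\delta F'(u))^{-1}\big(u+\delta(F'(u)u-F(u))\big).$$

Shrink $B$, independently of $h$, so that $\langle F'(u)v,v\rangle\ge2\beta|v|^2$ and $|F'(u)u-F(u)|\le\beta|u|$ for $u\in B$. Then

$$|\Phi_\delta(u)|\le\frac{1+\beta\delta}{1+2\beta\delta}\,|u|\qquad\text{for }u\in B,\ \delta>0. \tag{3.7}$$

*Global phase.* Suppose that $u(t)\to0$ and $u_0\ne0$. Choose $T$ so that $u(t)$ is interior to $B$ for $t\ge T$. On a tube around $u([0,T+1])$ the residual is bounded away from zero, so for small $h$ all steps in the tube are short. They form a consistent one-step discretization of (1.1), with time steps at most $h$ and divergent sum. The usual error bound for one-step methods shows that the run enters $B$ if $h$ is small.

In $B$, a step that is not short has length at most $C\tau_k^2$, with $C$ independent of $h$. So for small $h$ it is accepted. All acceleration and test steps have $\delta\ge\tau_k$, and the sum of these $\tau_k$ diverges. Hence (3.7) gives $u_n\to0$.

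*Local phase.* Let $u_n\to0$ with $u_n\neq0$, for any $h$. By (3.6) and (3.7), all acceleration steps are eventually long. Put $z_n=4C_0|u_n|/\tau_k$, where $k$ is the stage that produced $u_n$. Since $\tau_{k+1}\ge\tau_k/2$, acceleration steps eventually give $z_{n+1}\le z_n^2$. The other steps give $z_{n+1}\le z_n$. So (1.3) holds with $\varphi(n)=M_n$, the number of acceleration steps among the first $n$.

For Schedule I, let step $n$ belong to stage $k$. By Lemma 3.2, for large $n$,

$$k\le n\le3b_k\le3w_k^4a_{k-1}\le3w_k^4M_n.$$

It suffices to have $3w_k^4\le\omega(k)$ for large $k$.

For Schedule II, let $k$ be the last stage whose acceleration phase is complete after $n$ steps. For large $n$ we have $a_k\le n\le2a_{k+1}$, so $\log\log n\le3\log(k+1)$. The tests and the earlier amplification phases take $o(b_k)$ steps. Hence

$$n-M_n\le\frac{2\nu_ka_k}{\log(k+1)}\le\frac{6\nu_k\,n}{\log\log n}.$$

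It suffices to have $6\nu_k\le\omega(k)$. □

### 3.4. Avoidance of Saddles

We first remove a null set of parameters. Part 1 below uses the Fubini argument that [10] gives for gradient descent.

LEMMA 3.4. *For almost every $h$ the following hold.*

1. *For each rational $q>0$, preimages of null sets under $\Phi_{qh}$ are null.*
2. *If $-L<0$ is an eigenvalue of $F'$ at a saddle, then $|1-L\sigma_k|\ge k^{-2}$ for all large $k$ in Schedule II.*

*Proof.* For fixed $u$, the determinant of (3.1) is a rational function of $\delta$ that equals $1$ at $\delta=0$. It therefore has finitely many zeros. By Fubini's theorem, for almost every $\delta$ the map $\Phi_\delta$ is a local diffeomorphism at almost every point. This proves Part 1.

The values of $\log h$ for which $|1-Lhq_k|<k^{-2}$ form an interval of length $O(k^{-2})$. Saddles are isolated, hence countable, so the Borel–Cantelli lemma gives Part 2. □

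THEOREM 3.5. *Schedule I is safe on all flows, and Schedule II is safe on gradient flows.*

The rule can generate uncountably many step sequences, so it is not enough to show that each sequence has a null stable set. We count finite histories instead.

*Proof.* Fix $h$ as in Lemma 3.4 and a saddle, which we take to be $0$. Fix a large $k_1$ and a power of two $\rho_1$. Consider runs that begin stage $k_1$ with $\rho=\rho_1$, remain in $B\setminus\{0\}$ from then on, and converge to $0$. Let $W$ be the set of points at which such runs begin stage $k_1$.

Every $u_0$ from which a run converges to $0$ is mapped into $\{0\}$, or into one of the countably many sets $W$, by a finite composition of maps $\Phi_{qh}$ with $q$ rational. By Lemma 3.4 it is enough to show that $W$ is null.

*Distortion of one step.* Short and long steps are accepted and have $\kappa_\delta\le C$.

Consider amplification in stage $j\ge k_1$ of Schedule II. Here $1+\sigma_j\le j$, and $|R_{\sigma_j}|\le j^2$ by Lemma 3.4, so $\kappa_{\sigma_j}\le j^3$. While $\rho\le\tau_j^2$, Lemma 3.1 shows that a step is accepted and multiplies $|u|$ by at most $j^4$. By (3.6) and $b_j\le a_j$, the inequality $\rho\le\tau_j^2$ then persists through the whole phase.

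Suppose two runs take the same step from points $u,v$ with the same $\rho$. In every case (3.2) holds with $|\zeta|\le|u-v|/2$. Therefore

$$D^{-1}|u-v|\le(1+\delta)\,|\Phi_\delta(u)-\Phi_\delta(v)|\le D|u-v|, \tag{3.8}$$

where $D=j^4$ for amplification in stage $j$ of Schedule II, and $D=C\ge2$ otherwise. The same holds with $v=0$. So the next value of $\rho$ is a power of two within a factor $CD$ of $\rho/(1+\delta)$, and there are at most $CD$ possibilities for it.

*Counting histories.* For $k>k_1$, a *history* is the list of values of $\rho$ from the start of stage $k_1$ to the end of the acceleration phase of stage $k$. It determines all the time steps. By Lemma 3.2 its length is at most $Ca_k$. In Schedule II we also have $\sum_{j<k}b_j\log j=o(a_k)$. So along any history the product of the factors $CD$ is at most $e^{Ca_k}$.

If each successive value of $\rho$ is chosen uniformly among those possible, every history thus has probability at least $e^{-Ca_k}$. Hence there are at most $e^{Ca_k}$ histories.

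Fix one. Let $W'\subset W$ be the set of points from which it occurs, $T$ the composition of its steps, and $\Delta$ the product of its factors $1+\delta$. Let $r=\sup_{W'}|Tv|$. By (3.8),

$$r\le e^{Ca_k}/\Delta,\qquad |v-v'|\le e^{Ca_k}\Delta\,|Tv-Tv'|\quad\text{for }v,v'\in W'. \tag{3.9}$$

We claim that there are $\epsilon_k$ with $a_k^{-1}\log\epsilon_k\to-\infty$ such that, for infinitely many $k$ and every history,

$$T(W')\text{ is covered by }C\epsilon_k^{1-N}\text{ sets of diameter at most }\epsilon_kr. \tag{3.10}$$

Given the claim, (3.9) shows that $W'$ has outer measure at most $C\epsilon_k^{1-N}(e^{Ca_k}\epsilon_k)^N$. Summing over histories bounds the outer measure of $W$ by $e^{Ca_k}\epsilon_k$, which tends to zero.

To prove (3.10), let $u\in T(W')$ and let $\hat u$ be its image after amplification. By Lemma 3.2, $\hat u\notin\mathcal C$.

*Schedule I.* By (3.3), $|\hat u|\le r$. If $u,u'\in T(W')$ and $u-u'\in\mathcal C$, then (3.3) gives $e^{\beta\tau_kb_k}|u-u'|\le2r$. With $\epsilon_k=2e^{-\beta hw_ka_k}$, any two points of $T(W')$ therefore satisfy

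$$|u-u'|\le\max(|x-x'|,\ \epsilon_kr).$$

Divide $\{|x|\le r\}$ into cells of diameter at most $\epsilon_kr$. Since $\dim E_s\le N-1$, this gives (3.10).

*Schedule II.* Let $p$ be a unit eigenvector of $A$ with eigenvalue $-L<0$. For $4^j\le k<4^{j+1}$, the numbers $q_k$ run through the multiples of $2^{-j}$ in $(0,3\cdot2^j]$. So for infinitely many $k$,

$$|1-L\sigma_k|\le2Lhk^{-1/2}\le k^{-1/3}.$$

Take such a $k$, and write $R=R_{\sigma_k}$ and $b=b_k$. By (3.2), an amplification step from $z$ lands within $k^7|z|^2$ of $Rz$. The $i$th iterate of the phase has norm at most $k^{4i}r$. Hence, by (3.6),

$$|\hat u-R^bu|\le bk^{8b}r^2\le r.$$

Since $R$ contracts $E_s$ and $\hat u\notin\mathcal C$, the unstable component of $R^bu$ has norm at most $3r$. Therefore

$$|p^Tu|\le3k^{-b/3}r\le\epsilon_kr,\qquad \epsilon_k=3e^{-\nu_ka_k/4}.$$

So $T(W')$ lies in a slab of width $2\epsilon_kr$ and in the ball of radius $r$. This gives (3.10). □

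Theorems 3.3 and 3.5, together with § 2, prove Theorem 1.1.

### 3.5. Gradient Flows with a Fixed Parameter

Safety does not by itself imply convergence. For Morse functions, one value of $h$ gives both for almost all points of a sublevel set.

COROLLARY 3.6. *Let $f\in C^3$ have compact sublevel sets and nondegenerate critical points, and let $\ell\in R$. Use either schedule as in Theorem 3.3. There is $\bar h>0$ such that, for almost every $h<\bar h$ and almost every $u_0$ with $f(u_0)\le\ell$, every run converges to a local minimizer at the rate of Theorem 3.3.*

*Proof.* By Theorems 3.3 and 3.5 it suffices to show that every run converges to a critical point. Increase $\ell$ so that it is not a critical value. The set $\{f\le\ell\}$ contains finitely many critical points. For small $h$, a short step from this set satisfies

$$\|s\|\le2\tau_k\|F(u)\|,\qquad f(u+s)\le f(u)-\tau_k\|F(u)\|^2/2. \tag{3.11}$$

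Any other step, accepted or rejected, begins and ends within $C\tau_k$ of a critical point, with $C$ independent of $h$. So the run stays in $\{f\le\ell\}$.

We claim that $f(u_n)$ converges, that $u_{n+1}-u_n\to0$, and that some critical point $z$ is a limit point. If all but finitely many steps are short, this follows from (3.11), since the time steps have divergent sum. Otherwise there are infinitely many stages, and $\tau_k\to0$. Let $z_i$ be the critical point near the $i$th step that is not short. Between such steps $f$ decreases, so $f(z_{i+1})\le f(z_i)+o(1)$. These values lie in a finite set, so they are eventually constant. The claim follows.

Fix a small $\epsilon$. A late passage across $\{\epsilon\le\|u-z\|\le2\epsilon\}$ consists of short steps of total length at least $\epsilon/2$. By (3.11), each lowers $f$ by at least $\|F\|\,\|s\|/4$, so the passage lowers $f$ by a fixed amount. There can be only finitely many such passages. Hence $u_n\to z$. □

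## 4. Readings of High Precision

We now prove Theorem 1.2. With enough digits, a few long steps can certify that amplification would find nothing. The idea is that of Krylov and Prony methods: a solution of a linear recurrence or differential equation of bounded order is determined by a bounded amount of initial data.

Use Schedule I, and put $\xi_k=2^{-w_k^3a_k}$. Since $\eta_n^{1/n}\to0$, we can let $w_k$ grow so slowly that, for large $k$, $\eta_n\le\xi_k$ whenever $n\ge a_k/2$.

We modify each stage with $a_k\ge8N$. Each of the last $2N-1$ acceleration steps uses $\delta=h\xi_k/\rho$, provided that $\rho\le\min(\tau_k^2,\xi_k^2)$. Suppose all of them are of this kind and are accepted, and let $u_n$ be the resulting iterate. From the readings $\tilde F$ form

$$g_j=\tilde F(u_{n-j})/(\delta_{n-1}\cdots\delta_{n-j}),\qquad0\le j<2N.$$

The rule skips the amplification and the test if there is a real $N\times N$ matrix $J$ with

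$$\|J\|\le w_k,\qquad\sup_{t\ge0}\|e^{-tJ}\|\le w_k,\qquad\|g_j-J^jg_0\|\le w_k\xi_k\|g_0\|\quad(j<2N). \tag{4.1}$$

By compactness this is a closed condition on the $g_j$, so the rule is Borel.

*Proof of Theorem 1.2.* Consider a late stage in the ball $B$ around a hyperbolic steady state $0$. By (3.6) the modified steps are used. They have $\delta\ge h/\xi_k$ and $\delta|u|\le C\xi_k$. By Lemma 3.1 they are accepted, reduce $|u|$, satisfy (3.8) with $D=C$, and obey

$$\delta Au_+=u+O(\xi_k|u|),\qquad|u_+|\le C|u|^2/\xi_k. \tag{4.2}$$

At these iterates $\tilde F(u)=Au+O(\xi_k|u|)$. Induction on $j$ gives

$$\|g_j-A^jg_0\|\le C\xi_k\|g_0\|\qquad(j<2N). \tag{4.3}$$

*Rate.* The global phase of Theorem 3.3 is unchanged. At a sink, $J=A$ satisfies (4.1) for large $k$, so eventually every step is an acceleration step. With $z_n$ as in that proof, an unmodified step at least doubles $\log(1/z_n)$. By (3.6) and (4.2), a modified step multiplies it by at least

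$$2\big(1-Cw_k^3a_k2^{-a_k/4}\big).$$

There are $2N-1$ such steps per stage, and the losses are summable in $k$. So the rate is $n$.

*Safety.* We repeat the proof of Theorem 3.5, adding to each history the record of which stages up to $k$ satisfied (4.1). This multiplies the number of histories by at most $2^k$. If (4.1) fails in stage $k$, then (3.10) holds as before.

Suppose that (4.1) holds, and let $Y(t)=(e^{-tA}-e^{-tJ})g_0$. By the Cayley–Hamilton theorem, each component of $Y$ solves a linear differential equation of order $2N$ with constant coefficients. For large $k$ its characteristic roots have modulus at most $w_k$. By (4.1) and (4.3), $\|Y^{(j)}(0)\|\le2w_k\xi_k\|g_0\|$ for $j<2N$. In the variable $w_kt$ the coefficients are bounded in terms of $N$, so

$$\|Y(t)\|\le Cw_k\xi_ke^{Cw_kt}\|g_0\|.$$

At $t=w_ka_k$ the right side is at most $\|g_0\|$ for large $k$. Hence $\|e^{-tA}g_0\|\le(w_k+1)\|g_0\|$.

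On $E_u$ the matrix $e^{-tA}$ expands by at least $e^{3\beta t}$, and $g_0=Au_n+O(\xi_k|u_n|)$. So for large $k$ the unstable component of $u_n$ is at most $e^{-\beta w_ka_k}|u_n|$. Thus $T(W')$ lies in a slab, and (3.10) holds with $\epsilon_k=e^{-\beta w_ka_k}$. Each kind of history contributes an outer measure that tends to zero, so $W$ is null. □

## 5. Remarks

**5.1. A Concrete Case.** The lower bound does not need an extreme spectrum. Take constant tolerances and $\lambda=-1+10i$. By (2.2), (2.3), and Lemma 2.1, a reference run with R-order above $2^{9/(100\log(10/3))}\approx1.053$ already yields runs that converge to the saddle for all small $y_0$. The captured runs in § 2 occur for arbitrarily small $h$, so reducing the first time step does not restore safety.

**5.2. Projected Ψtc.** The trial points in § 2 stay in $\{0<x\le x_0,\ |y|\le x\}$, and $x_0$ may be taken arbitrarily small. The lower bounds therefore also hold for the projected iteration of [7] with exact Jacobians, whenever the origin is interior to the constraint set. We have proved the upper bounds only without constraints.

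**5.3. Scope.** The lower bounds allow worst-case reading errors within the tolerances. They do not apply to methods that inspect the Jacobian or perturb the iterates. We do not treat nonhyperbolic steady states. The schedules are designed to establish asymptotic rates, and we have not tested them numerically.

## 6. Conclusions

At any fixed precision, a time step rule that does not inspect the Jacobian cannot give Ψtc both the saddle avoidance of the flow and the terminal speed of Newton's method. A rapidly oscillating instability can be exposed only by many short steps, which forces the R-order down to one. In a gradient flow the instability can be found by resonance. It is then sufficient to spend a fraction $\omega(n)/\log\log n$ of the steps on the search, for any $\omega(n)\to\infty$, and no bounded $\omega$ is enough.
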